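# How Long Does Noisy SGD Stay Private? Dimension Independent Bounds for Bounded Smooth Losses under Random Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the differential privacy of the single model that noisy stochastic gradient descent (SGD) releases at the end of training. Our question is: *without convexity, how many steps can the algorithm take before this model stops being private?*

For $n$ records and step size $\eta$, composition allows about $n^2\epsilon^2/\eta$ steps. For non-convex generalized linear models at a fixed temperature, we show that $n^2\epsilon^2\min\{b^2/\eta^3,\,1/\eta^5\}$ steps are allowed, up to logarithmic factors, where $b$ is the batch size. The guarantee depends on neither the dimension nor the mixing time. It requires a bounded loss with seven bounded derivatives, a small step size, a Gaussian start matched to the weight decay, and a hidden, slightly randomized number of steps. It extends to all such losses at a cost polynomial in the dimension.

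For $\delta\ll 1/n^2$, a two-dimensional model with weak weight decay gives a matching lower bound. The same lower bound holds with unit weight decay in constant dimension, once the inverse temperature and the inverse step size exceed an arbitrarily small power of the number of steps. Hence no inverse polynomial step size keeps noisy gradient descent private at all times, even when the Gibbs distribution that it targets is highly private.

## 1. Introduction

Private learning algorithms add noise to every coordinate of a model, so one expects their guarantees to degrade with the dimension $p$. Jain & Thakurta (2014) showed that this need not happen for generalized linear models (GLMs). Gaussian noise reaches a GLM only through inner products with the features, and these do not grow with $p$. Over the simplex they obtained a similar effect by averaging sampled vertices. Both of their privacy proofs rely on strong convexity.

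Non-convex models are usually trained by noisy SGD and analyzed by composition (Bassily et al., 2014; Abadi et al., 2016). Composition charges for every iterate, although only one is released. For convex losses on a bounded domain this is wasteful, because the privacy loss of the last iterate eventually stops growing. Altschuler & Talwar (2022) and Ye & Shokri (2022) asked what survives without convexity.

**Our contributions.** We consider bounded smooth losses and small step sizes. In this summary we fix the temperature and omit logarithms. Composition gives $\epsilon\approx\sqrt{\eta T}/n$ after $T$ steps.

1. *Privacy guarantee.* With a Gaussian start and random stopping, noisy SGD on a GLM has
$$\epsilon\lesssim\frac{1+\sqrt T\,(\eta^{3/2}/b+\eta^{5/2})}{n}$$
in every dimension (Theorem 1). The discretization error is itself divided by $n$, so the bound remains useful long after the algorithm has drifted away from its continuous-time limit.

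2. *Lower bounds.* Both terms that grow with $T$ are necessary (Theorem 2). One example is a two-dimensional GLM with weight decay of order $1/(\eta T)$. A second has unit weight decay, constant dimension, and an inverse temperature that is a small power of $T$.

3. *No time-uniform guarantee.* At any inverse polynomial step size, full-batch noisy gradient descent can lose privacy in polynomially many steps, although an exact Gibbs sample is $n^{-0.99}$-differentially private (Corollary 1).

**Techniques.** We split the probability flow of one step into a reversible part, a circulation around small triangles, and a residual. Only the residual costs privacy at every step. We bound it with the two observations of Jain & Thakurta (2014), now applied to privacy instead of utility: the loss sees a Gaussian step only through the features, and a minibatch is an average of vertices sampled from a simplex.

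For the lower bounds, we use the residual to drive a ratchet whose speed depends on the data. We then wind its track into a bounded region.

**Related work.** Song et al. (2021) proved dimension independent bounds for noisy gradient descent on GLMs, using composition. Last-iterate privacy for convex losses was developed by Feldman et al. (2018), Chourasia et al. (2021), Ye & Shokri (2022) and Altschuler & Talwar (2022).

For non-convex losses, Asoodeh & Diaz (2023), Chien & Li (2025) and Bertazzi et al. (2025) give bounds that are uniform in $T$. Corollary 1 limits how small such a bound can be for the algorithm studied here. Annamalai (2024) showed that composition can be tight for a specially constructed loss, without our regularity assumptions.

For generalization, the bound of Mou et al. (2018) grows like the composition bound, and the time-uniform bound of Li et al. (2020) is exponential in the inverse temperature $\beta$. Harel et al. (2025) obtain a gap of about $\sqrt{\beta/n}$ for the Langevin diffusion.

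Several of our tools have earlier sources:

- The use of the strict convexity of power functions to absorb a perturbation is in the spirit of Carbonaro & Dragičević (2020).
- Decompositions into short cycles appear in Mathieu (2006).
- Ptaszyński et al. (2024) bound the response of steady-state currents by dissipation.
- Lemma 2 refines Maurey's sampling argument; see González et al. (2024) for its use with smooth functions.
- Our lower bounds use expansions in the style of Talay & Tubaro (1990). The minibatch ratchet is an instance of the effect described by Büttiker (1987).

## 2. Background and Problem Formulation

A data set consists of $n$ records $(X_i,y_i)$, where $X_i\in\mathbb R^{r\times p}$ has operator norm at most 1. Record $i$ has loss $\ell_i(\theta)=\ell(X_i\theta;y_i)$. GLMs have $r=1$. Taking $r=p$ and $X_i=I$ gives arbitrary losses.

We call $\ell$ *admissible* if $\ell(\cdot;y)$ takes values in $[0,1]$ and has continuous derivatives of orders $1,\dots,7$, each of norm at most 1 as a multilinear form.

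Two data sets are neighbors if they differ in one record. An algorithm is $(\epsilon,\delta)$-differentially private if its output laws on any two neighbors satisfy $P_1(E)\le e^\epsilon P_0(E)+\delta$ for all events $E$.

**Noisy SGD.** Fix a step size $\eta$, an inverse temperature $\beta\ge1$ and a weight decay $\lambda>0$. Put $\rho=1-\eta\lambda$. The algorithm draws $\theta_0\sim\mathcal N(0,\frac{2\eta}{1-\rho^2}I)$ and iterates
$$\theta_{j+1}=\rho\,\theta_j-\frac{\eta\beta}{b}\sum_{i\in B_j}\nabla\ell_i(\theta_j)+\sqrt{2\eta}\,\xi_j,\qquad \xi_j\sim\mathcal N(0,I).\tag{1}$$
Here $B_j$ consists of $b$ indices drawn uniformly with replacement. We write $b=\infty$ for the full gradient. The algorithm stops after $\tau$ steps and releases only $\theta_\tau$.

**Random stopping.** Under $(T,k)$-stopping, with $T\ge1$, the time $\tau$ is a sum of $k$ independent geometric variables on $\{0,1,\dots\}$, each of mean $T/k$. Thus $\mathbb E\tau=T$ and $\operatorname{Var}\tau=T+T^2/k$. Also $\mathbb Ee^{\tau/4T}\le(1-\frac1{2k})^{-k}\le2$.

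The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

## 3. Dimension Independent Privacy for Noisy SGD

**Theorem 1** (Privacy guarantee). *Let $\ell$ be admissible, $\lambda\le\beta^2$ and $0<\delta\le1/2$. Suppose that*
$$\sigma:=\beta\sqrt{\eta\,(r+\log(nT/\delta))}\le c.$$
*Then (1) with $(T,k)$-stopping is $(\epsilon,\delta)$-differentially private for*
$$\epsilon=\frac{C\beta\log(1/\delta)}{n}\sqrt{\beta+k+T\Big(\frac{\sigma^3}{b}+\sigma^5\Big)^2},$$
*provided that this quantity is at most 1.*

The proof is in Appendix A. The dimension $p$ does not appear in the bound.

Little randomization of $\tau$ is needed. For a target $\epsilon$ we may take $k$ of order $(n\epsilon/\beta\log(1/\delta))^2$. The standard deviation of $\tau/T$ is then $O(\beta\log(1/\delta)/n\epsilon+T^{-1/2})$.

Since the loss lies in $[0,1]$, the usual stability argument also gives a risk bound. For i.i.d. records, the expected population risk of $\theta_\tau$ exceeds its expected empirical risk by at most $2\epsilon+\delta$.

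## 4. Lower Bounds

Let $s_*=\eta^{3/2}/b+\eta^{5/2}$. In this section $\tau$ may be any time that is independent of the data and of the other randomness, with $\mathbb E\tau=T$ and $\mathbb Ee^{\tau/4T}\le2$. This covers $(T,k)$-stopping and also the fixed time $\tau=T$.

**Theorem 2** (Lower bound). *Let $n\ge2$, $\eta\le c$, $Ts_*^2\ge C$ and $\delta\le c/n^2$. In each of the following settings there is an admissible loss such that, if (1) is $(\epsilon,\delta)$-differentially private with $\epsilon\le1$, then*
$$\epsilon\ge c\,\sqrt T s_*/n .$$

*(a) $p=2$, $r=1$, any $\beta\ge1$, and $\lambda=c_0/(\eta T)$ for an absolute constant $c_0$.*

*(b) $\lambda=1$, $\beta\ge T^\zeta$ and $\eta\le T^{-\zeta}$, for any fixed $\zeta\in(0,1)$. Here the dimension $p=r$ and the constants $c,C$ depend only on $\zeta$, and the loss may depend on the parameters.*

The proof is in Appendix B. For fixed $\beta$ and $k\le Ts_*^2$, part (a) matches Theorem 1 up to logarithms. Part (b) matches it up to logarithms and powers of $\beta$, wherever both apply.

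**Corollary 1.** *For every $M\ge1$ there is a dimension $p$ with the following property. For all large $n$ there is an admissible loss for which (1), with $b=\infty$, $\lambda=1$, $\beta=n^{0.001}$, $\eta=n^{-M}$ and $\tau=\lceil n^{5M+3}\rceil$, is not $(1,n^{-3})$-differentially private.*

*Proof.* Apply Theorem 2(b) with $\zeta=0.001/(5M+4)$, and note that $\sqrt Ts_*/n\ge\sqrt n$. ☐

In contrast, a sample from the density proportional to $\exp(-\frac\beta n\sum_i\ell_i(\theta)-|\theta|^2/2)$ is $(2\beta/n,0)$-differentially private (McSherry & Talwar, 2007).

## 5. Discussion

Our bounds determine the worst-case dependence on $n$, $T$, $\eta$ and $b$ for small steps. They leave three matters open.

- Theorem 1 does not cover a fixed number of steps, although the lower bounds do.
- We do not claim that the powers of $\beta$ and $r$ are optimal, and the condition $\sigma\le c$ excludes large learning rates.
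- We bound privacy loss and generalization error, but not the training error that the longer runs achieve.

## A. Proof of Privacy Guarantee (Theorem 1)

We first prove a general result on jump processes, and then verify its hypotheses for (1).

### A.1. Stability of Nearly Reversible Processes

Fix $0<\gamma\le1/2$ and $\alpha\ge4$, and let $\varphi(u,v)=u^\alpha v^{1+\gamma-\alpha}$ on $(0,\infty)^2$. Given two points $f=(u,v)$ and $f'$, write $\Delta$ for the change in a quantity from $f$ to $f'$, and a bar for the average of its two values. Put
$$\mathcal D=\langle\Delta\nabla\varphi,\Delta f\rangle,\qquad \varphi^+=\varphi(f)+\varphi(f').$$

**Lemma 1.** *The function $\varphi$ is convex, and:*

*(a) $|\Delta u\,\Delta\varphi_u|\le\alpha\mathcal D/\sqrt\gamma$.*

*(b) $\bar u\,|\Delta\varphi_u|\le\alpha\sqrt{\varphi^+\mathcal D}+\alpha\mathcal D/(2\sqrt\gamma)$.*

*(c) $|\langle\bar f,\Delta\nabla\varphi\rangle-\gamma\Delta\varphi|\le\mathcal D/2$ and $\gamma|\Delta\varphi|\le\sqrt{2\gamma\varphi^+\mathcal D}$.*

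*Proof.* Let $\alpha'=\alpha-1-\gamma$. The Hessian form $\mathcal H$ of $\varphi$, in the direction $(ua,va')$, equals
$$\varphi\cdot\big(\alpha(\alpha-1)a^2-2\alpha\alpha'aa'+\alpha'(\alpha'+1)a'^2\big).$$
Its minimum over $a'$ is $\varphi a^2\alpha\gamma/(\alpha-\gamma)\ge\gamma\varphi a^2$. So $\varphi$ is convex.

Along the segment $f_t=f+t\Delta f$, let $d_t=\mathcal H[\Delta f,\Delta f]$. Then $\int_0^1d_t\,dt=\mathcal D$ and $\varphi\le\varphi^+$. By the bound above, and by Cauchy–Schwarz for $\mathcal H$,
$$\frac{|\Delta u|\sqrt{\gamma\varphi}}{u_t}\le\sqrt{d_t},\qquad \Big|\frac{d}{dt}\varphi_u\Big|\le\sqrt{\varphi_{uu}d_t}\le\frac{\alpha\sqrt{\varphi d_t}}{u_t}.$$
Combining these and integrating gives (a). The second inequality also gives $\min(u,u')|\Delta\varphi_u|\le\alpha\sqrt{\varphi^+\mathcal D}$. Since $\bar u=\min(u,u')+|\Delta u|/2$, (b) follows.

By homogeneity, $\mathcal H[f_t,\cdot]=\gamma\nabla\varphi$ and $\mathcal H[f_t,f_t]=\gamma(1+\gamma)\varphi$. As $\bar f=f_t+(\frac12-t)\Delta f$,
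$$\langle\bar f,\Delta\nabla\varphi\rangle=\int_0^1\mathcal H[f_t,\Delta f]\,dt+\int_0^1(\tfrac12-t)d_t\,dt .$$
The first integral equals $\gamma\Delta\varphi$, and Cauchy–Schwarz bounds its absolute value by $\sqrt{2\gamma\varphi^+\mathcal D}$. This proves (c). ☐

Now let $(x,y,z)$ be an exchangeable random triple with marginal law $\mu$. Let $Q(x,dy)$ be the law of $y$ given $x$, and let $\mathbb E_z$ denote expectation given $(x,y)$.

For $i=0,1$, consider a process that starts from $\mu$ and jumps from $x$ to $dy$ at rate $J_i(x,y)Q(x,dy)/m_i(x)$. We assume that this kernel has a bounded density with respect to $\mu$. The process runs for $k$ phases, whose lengths are independent exponentials of mean $T/k$. Let $P_i$ be its final law.

**Theorem 3.** *Suppose $J_i=S_i+\mathbb E_z\omega_i+R_i\ge0$ with all functions bounded. Here $S_i(x,y)\ge0$ is symmetric, $R_i(x,y)$ is antisymmetric, and $\omega_i(x,y,z)$ changes sign under every transposition. Suppose also that, with $s\le1/10$:*

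1. *$e^{-K}\le m_0\le e^K$ and $|m_1-m_0|\le\epsilon_0m_0$;*
2. *$S_0(x,y)\le2m_0(x)$ and $|S_1-S_0|\le\epsilon_0S_0$;*
3. *$\mathbb E_z|\omega_0|\le S_0/10$ and $\mathbb E_z|\omega_1-\omega_0|\le\epsilon_0S_0$;*
4. *$|R_0|\le sS_0$ and $|R_1-R_0|\le\epsilon_0sS_0$.*

*If $\delta\le1/2$ and $\epsilon:=C\epsilon_0\log(1/\delta)\sqrt{K+k+Ts^2}\le1$, then $P_1(E)\le e^\epsilon P_0(E)+\delta$ for all $E$.*

*Proof.* Set $\gamma=1/(100(K+k+Ts^2))$ and $\alpha=\sqrt\gamma/(10\epsilon_0)$. For large $C$, the assumption $\epsilon\le1$ implies $\alpha\ge4$.

Let $\varrho_i^-$ and $\varrho_i$ be the $\mu$-densities before and after one phase. They satisfy the resolvent identity
$$\varrho_i-\varrho_i^-=\tfrac Tk\,(\text{inflow}-\text{outflow}),$$
where the flows are those generated by $\varrho_i$. Inflow densities and jump rates are bounded. So, by induction, all the densities are bounded above and away from zero.

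Let $g=\varrho_i/m_i$ and $A_i=J_i-S_i$. From now on, $\Delta$ and the bar refer to values at $x$ and $y$. Testing the identity against a bounded function $G$ and using exchangeability,
$$\frac kT\int G\,(\varrho_i-\varrho_i^-)\,d\mu=\mathbb E[J_i\,g(x)\Delta G]=\mathbb E\big[-\tfrac12S_i\,\Delta g\,\Delta G+A_i\,\bar g\,\Delta G\big].\tag{2}$$
Put $f=(u,v)=(\varrho_1/m_1,\varrho_0/m_0)$. Take $G=\varphi_u(f)$ for $i=1$ and $G=\varphi_v(f)$ for $i=0$, and add. The right side becomes
$$\mathbb E\Big[-\tfrac12S_0\mathcal D-\tfrac12(S_1-S_0)\Delta u\,\Delta\varphi_u+A_0\langle\bar f,\Delta\nabla\varphi\rangle+(A_1-A_0)\,\bar u\,\Delta\varphi_u\Big].\tag{3}$$
By Lemma 1(a), the second term is at most $S_0\mathcal D/20$. We split the last two terms into their $\omega$ parts and their $R$ parts.

The sum of $\Delta\varphi$ around the triangle $(x,y,z)$ is zero, so $\mathbb E[\omega_0\Delta\varphi]=0$. By Lemma 1(c), $\omega_0$ therefore contributes at most $\mathbb E[S_0\mathcal D]/20$.

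For $\omega_1-\omega_0$, average over the three edges of the triangle. The sum of $\bar u\,\Delta\varphi_u$ over these edges is unchanged if we subtract from $\bar u$ the median $u_{\rm med}$ of $u(x),u(y),u(z)$. On every edge, $|\bar u-u_{\rm med}|\le|\Delta u|/2$. By Lemma 1(a), this part also contributes at most $\mathbb E[S_0\mathcal D]/20$.

By Lemma 1(b) and (c), the two $R$ parts together are at most
$$S_0\big(2s\sqrt{\gamma\varphi^+\mathcal D}+\mathcal D/10\big)\le S_0\big(4\gamma s^2\varphi^++\mathcal D/4+\mathcal D/10\big).$$
The multiples of $\mathcal D$ now cancel. Hence (3) is at most $16\gamma s^2\int m_0\varphi(f)\,d\mu$.

Next consider the left side. Let $\chi=m_1/m_0$, and define $f^-=(u^-,v^-)$ from the $\varrho_i^-$. Convexity between $f$ and $(\chi u^-,v^-)$ gives
$$\chi\varphi_u\cdot(u-u^-)+\varphi_v\cdot(v-v^-)\ge(1+\alpha(\chi-1))\varphi(f)-\chi^\alpha\varphi(f^-).$$
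Since $\alpha|\chi-1|\le\sqrt\gamma/10$, we have $1+\alpha(\chi-1)\ge\chi^\alpha-\gamma$ and $\chi^\alpha\ge1/2$. Therefore $\Phi=\int m_0\chi^\alpha\varphi(f)\,d\mu$ satisfies
$$(1-2\gamma-32\gamma Ts^2/k)\,\Phi\le\Phi^- .$$
Initially $\Phi=\int m_0^{-\gamma}d\mu\le e^{\gamma K}$. By the choice of $\gamma$, after $k$ phases $\Phi\le e^{0.01}/0.68\le2$.

Finally, write
$$\Phi=\mathbb E_{P_1}\big[(\varrho_1/\varrho_0)^{\alpha-1-\gamma}(\varrho_1/m_0)^\gamma\big].$$
The event $\varrho_1<\delta/2$ has $P_1$-probability at most $\delta/2$. Outside it, $(\varrho_1/m_0)^\gamma\ge\delta/4$. By Markov's inequality,
$$P_1(\varrho_1>e^\epsilon\varrho_0)\le\delta/2+(8/\delta)e^{-(\alpha-2)\epsilon}\le\delta$$
for large $C$. ☐

### A.2. The Flow of One SGD Step

Fix two neighboring data sets, and number their $n+1$ records. The data sets correspond to probability vectors $\pi_0,\pi_1$ on these records, with $\|\pi_1-\pi_0\|_1=2/n$. For a probability vector $\pi$, let $\hat\pi$ be the average of $b$ independent vertices $e_i$ drawn from $\pi$. If $b=\infty$, let $\hat\pi=\pi$.

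We say that $Y_\pi$ has *order $a$* if
$$|Y_{\pi_0}|,\,|Y_{\pi_1}|\le Ca\qquad\text{and}\qquad|Y_{\pi_1}-Y_{\pi_0}|\le Ca/n .$$
If a function is holomorphic and bounded by $a$ on $\{\pi\in\mathbb C^{n+1}:\|\pi\|_1<2\}$, Cauchy's estimates bound its first three derivatives on the simplex by $Ca$, as multilinear forms for the $\ell_1$ norm. In particular, it has order $a$.

**Lemma 2.** *Let $G(\pi,\pi')$ be holomorphic and bounded by $a$ for $\|\pi\|_1,\|\pi'\|_1<2$. Then $\mathbb EG(\pi,\hat\pi)-G(\pi,\pi)$ has order $a/b$.*

*Proof.* Replace the $b$ sampled vertices by $\pi$, one at a time. Each replacement removes a perturbation of conditional mean zero and norm at most $2/b$. It changes the expectation by at most $Ca/b^2$. This gives the bound $Ca/b$.

Now differentiate in a direction $e=e_i-e_j$. Let $\tilde\pi$ be $1/b$ times the sum of the first $b-1$ vertices. The derivative of $\mathbb EG(\pi,\hat\pi)$ is
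$$\mathbb E\,\partial_1G(\pi,\hat\pi)[e]+\int_0^1\mathbb E\,\partial_2G\big(\pi,\tilde\pi+(e_j+te)/b\big)[e]\,dt .$$
Replacing $e_j+te$ by $\pi$ costs at most $Ca/b$. The first argument, applied to $\partial_1G$ and $\partial_2G$, then shows that this expression is within $Ca/b$ of the derivative of $G(\pi,\pi)$. Integrate from $\pi_0$ to $\pi_1$. ☐

Let $N=r+\log(nT/\delta)$, so that $\sigma=\beta\sqrt{\eta N}$. Define the seminorm $\|v\|=\max_i|X_iv|$. For a standard Gaussian $\xi$ in any dimension,
$$\Pr(\|\xi\|>\sqrt r+t)\le(n+1)e^{-t^2/2}.\tag{4}$$
Let $U_\pi=\beta\sum_i\pi_i\ell_i$. For $\|\pi\|_1<2$, its derivatives satisfy $|\nabla^jU_\pi[v_1,\dots,v_j]|\le2\beta\prod_l\|v_l\|$. Up to fifth order, the same holds for $\operatorname{tr}\nabla^2U_\pi$ with $2\beta r$ in place of $2\beta$, and for $\langle\nabla U_\pi,\nabla U_\pi\rangle$ with $C\beta^2$. Inner products are extended bilinearly to complex vectors.

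Let $\mu$ be the law of $\theta_0$. Let $(x,y,z)$ be jointly Gaussian with marginals $\mu$ and pairwise correlation $\rho$. Then $Q(x,\cdot)=\mathcal N(\rho x,2\eta I)$. Given $(x,y)$ with midpoint $o$,
$$z=o-\tfrac{1-\rho}{1+\rho}\,o+\nu\xi,\qquad \nu^2=\frac{2\eta(1+2\rho)}{(1+\rho)^2}=\frac{3\eta}2+O(\eta\sigma^2).\tag{5}$$
Here we used $\eta\lambda\le\sigma^2$.

For an auxiliary parameter $\vartheta\in[-1,1]$, define
$$W_\pi(x)=\tfrac{\eta\lambda}2\langle x,\nabla U_\pi(x)\rangle+\tfrac\eta4\langle\nabla U_\pi(x),\nabla U_\pi(x)\rangle,$$
$$m_\pi=\exp\big(-U_\pi+W_\pi-\tfrac\eta2\operatorname{tr}\nabla^2U_\pi\big),$$
$$F_\vartheta(x,y;\pi,\pi')=\exp\Big(-U_\pi(x)-\tfrac12\langle y-x,\nabla U_{\pi'}(x)\rangle+\vartheta^2\big(W_\pi-W_{\pi'}-\tfrac\eta2\operatorname{tr}\nabla^2U_\pi\big)(x)\Big).$$
Comparing Gaussian densities shows that one step of (1) has law $J_\pi(x,y)Q(x,dy)/m_\pi(x)$, where $J_\pi(x,y)=\mathbb E_{\hat\pi}F_1(x,y;\pi,\hat\pi)$.

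Let $S_\pi$ be the symmetric part of $J_\pi$, and set
$$A_\vartheta(x,y)=\tfrac12\big(F_\vartheta(x,y;\pi,\pi)-F_\vartheta(y,x;\pi,\pi)\big),$$
$$\omega_\pi=\tfrac43\big(A_1(x,y)+A_1(y,z)+A_1(z,x)\big),\qquad R_\pi=J_\pi-S_\pi-\mathbb E_z\omega_\pi .$$

Fix a large absolute constant $C_0$ and a large radius $R_0$. A point $x$ is *good* if $\lambda\|x\|\le2C_0\beta N$ and $|x|\le2R_0$. An edge $(x,y)$ is *good* if its ends are good and $\|y-x\|\le C_0\sqrt{\eta N}$. The radius only provides compactness, and no constant depends on it. The constant $c$ of Theorem 1 is chosen after $C_0$.

**Lemma 3.** *At a good point, $\log m_\pi+U_\pi$ has order $\sigma^2$. On a good edge with midpoint $o$, the quantities*
$$e^{U_\pi(o)}S_\pi-1,\qquad e^{U_\pi(o)}A_1,\qquad e^{U_\pi(o)}R_\pi$$
*have orders $\sigma^2$, $\sigma^3$ and $\sigma^3/b+\sigma^5$, respectively.*

*Proof.* The first claim follows from the derivative bounds and Cauchy's estimates. For the others, let $h=y-x$ and consider the curves
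$$x_\vartheta=o-\vartheta h/2,\qquad y_\vartheta=o+\vartheta h/2,\qquad z_\vartheta=o+\vartheta\nu\xi-\vartheta^2\tfrac{1-\rho}{1+\rho}o .$$
Let $B=1+\|\xi\|/\sqrt N$, or $B=1$ if $z_\vartheta$ is not involved. In the seminorm, the curves have first derivatives at most $CB\sigma/\beta$ and second derivatives at most $C\sigma^2/\beta$. Their higher derivatives vanish.

Evaluate $F_\vartheta$ on any two of these curves, with $\|\pi\|_1,\|\pi'\|_1<2$. The coefficient of $\vartheta^2$ in its definition has $j$-th derivative at most $CB^{j+1}\sigma^{j+2}$ along the curve. By the chain rule, $U_\pi(o)+\log F_\vartheta$ is at most $CB\sigma$ in absolute value, and its $j$-th derivative is at most $CB^6\sigma^j$ for $1\le j\le5$. Consequently,
$$\Big|\frac{d^j}{d\vartheta^j}\,e^{U_\pi(o)}F_\vartheta\Big|\le e^{CB}\sigma^j\qquad(0\le j\le5).\tag{6}$$
By (4), $\mathbb Ee^{CB}$ is bounded by a constant.

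*The full gradient.* Let $\mathcal T=\nabla^3U_\pi(o)$ and $P(v)=\mathcal T[v,v,v]-6\eta\operatorname{tr}\mathcal T[v]$. Suppose two of the curves satisfy $y'-x'=\vartheta v+O(\vartheta^2)$. With $\pi'=\pi$, the logarithm of $F_\vartheta(x',y')/F_\vartheta(y',x')$ is
$$U_\pi(y')-U_\pi(x')-\tfrac12\langle y'-x',\nabla U_\pi(x')+\nabla U_\pi(y')\rangle+\tfrac{\eta\vartheta^2}2\operatorname{tr}\big(\nabla^2U_\pi(y')-\nabla^2U_\pi(x')\big).$$
By the error formula for the trapezoid rule, this is $-\vartheta^3P(v)/12+O(\vartheta^4)$. Thus
$$e^{U_\pi(o)}A_\vartheta(x',y')=-\vartheta^3P(v)/24+O(\vartheta^4).\tag{7}$$
Taylor's theorem and (6) give the claim about $A_1$.

Now consider
$$\mathcal R(\vartheta)=e^{U_\pi(o)}\Big(A_\vartheta(x_\vartheta,y_\vartheta)-\tfrac43\,\mathbb E_\xi\big[A_\vartheta(x_\vartheta,y_\vartheta)+A_\vartheta(y_\vartheta,z_\vartheta)+A_\vartheta(z_\vartheta,x_\vartheta)\big]\Big).$$
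Changing the signs of $\vartheta$ and $\xi$ exchanges $x_\vartheta$ and $y_\vartheta$ and fixes $z_\vartheta$. So $\mathcal R$ is odd. By (7), it has no linear term. A direct calculation gives
$$\mathbb E_\xi P(-h/2\pm\nu\xi)=-\tfrac18P(h)-\tfrac32\big(\nu^2-\tfrac{3\eta}2\big)\operatorname{tr}\mathcal T[h].$$
Hence $P(h)$ cancels from the cubic coefficient of $\mathcal R$. What remains is $-\frac16(\nu^2-\frac{3\eta}2)\operatorname{tr}\mathcal T[h]$, which is $O(\sigma^5)$ by (5). So (6) gives $|\mathcal R(1)|\le C\sigma^5$. This bound holds for complex $\pi$, so $\mathcal R(1)$ has order $\sigma^5$.

*The minibatch.* By (6),
$$e^{U_\pi(o)}F_\vartheta(x_\vartheta,y_\vartheta;\pi,\pi')=1+\vartheta G_1+\vartheta^2G_2+G_3(\vartheta),$$
where $G_2$ and $G_3$ are holomorphic in $(\pi,\pi')$, with $|G_2|\le C\sigma^2$ and $|G_3|\le C\sigma^3$. The values $\vartheta=\pm1$ correspond to the two orientations of the edge.

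The term $G_1=\frac12\langle h,\nabla U_\pi(o)-\nabla U_{\pi'}(o)\rangle$ vanishes at $\pi'=\pi$ and has mean zero at $\pi'=\hat\pi$. Lemma 2 now gives the claim about $S_\pi$.

The term $G_2$ cancels from the antisymmetric part. Lemma 2, applied to $(G_3(1)-G_3(-1))/2$, shows that $e^{U_\pi(o)}(J_\pi-S_\pi-A_1)$ has order $\sigma^3/b$. Adding $\mathcal R(1)$ gives the claim about $R_\pi$. ☐

### A.3. Completing the Proof

For $\pi=\pi_0,\pi_1$, define a truncated process as follows.

- Set $S_\pi$ and $R_\pi$ to zero on edges that are not good.
- Set $\omega_\pi$ to zero unless all three edges of the triangle are good.
- Set $m_\pi=1$ at points that are not good.

Its flow is $S+\mathbb E_z\omega+R$, formed from the truncated functions.

We have $|U_{\pi_1}-U_{\pi_0}|\le\beta/n$, and $U_\pi$ varies by at most $C\sigma$ across a good triangle. For small $\sigma$, Lemma 3 therefore shows that the truncated flows are nonnegative and satisfy the hypotheses of Theorem 3, with
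$$K=\beta+1,\qquad\epsilon_0=C\beta/n,\qquad s=C(\sigma^3/b+\sigma^5).$$
The jump kernels have bounded densities because the good points lie in a compact set.

Now let the steps of (1) occur at the times of a rate-one Poisson process. The number of steps in $k$ exponential phases has exactly the law of $\tau$. It remains to compare this process with the truncated one.

Call $x$ *inner* if $\lambda\|x\|\le C_0\beta N$ and $|x|\le R_0$. Each $\theta_j$ is the sum of a $\mu$-distributed vector and a vector of length at most $\beta/\lambda$. By (4) and $\lambda\le\beta^2$, for large $C_0$ and $R_0$ each of the following events has probability at most $e^{-4N}$:

- A given iterate $\theta_j$ is not inner.
- A step of (1) from an inner point uses an edge that is not good.
- Given an inner $x$, the triangle $(x,y,z)$ has an edge that is not good.

Moreover, before truncation, $|\omega_\pi|/m_\pi(x)\le C\exp(C\beta(\|y-x\|+\|z-x\|))$. Given an inner $x$, this has a bounded second moment. By Cauchy–Schwarz, the true and truncated jump kernels at an inner point differ by total mass at most $Ce^{-2N}$.

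The two processes can thus be coupled to agree except with probability $CTe^{-2N}\le C\delta/n^2$. The assumption $\epsilon\le1$ forces $n$ to be large, so this is at most $\delta/10$. Theorem 1 follows by applying Theorem 3 with $\delta/2$, since $\delta/2+(1+e)\delta/10\le\delta$. ☐

## B. Proofs for the Lower Bounds (Theorem 2)

Put $t=\eta T$ and $a=\eta/b+\eta^2$, so that $Ts_*^2=a^2t$. In particular, $t\ge1$. Let
$$V(x)=\frac{\sin x+\frac12\sin2x}{100}.$$
For $q\in[0,1/2]$, let $Z\sim\mathrm{Bin}(b,q)/b$, with $Z=q$ if $b=\infty$. Let $q_*=\lfloor n/2\rfloor/n\in[1/3,1/2]$.

### B.1. A Ratchet and Its Privacy Loss

The first lemma shows that SGD drifts steadily across the periodic potential $qV$.

**Lemma 4.** *There is a function $H$, whose derivative $\psi$ is $2\pi$-periodic with $c\le\psi\le C$, such that*
$$\mathbb EH\big(x-\eta ZV'(x)+\sqrt{2\eta}\,\xi\big)-H(x)=\eta\psi(x)\big(a_q+O(\eta a)\big),$$
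*where*
$$a_q=\frac{3}{4\cdot100^3}\Big(\frac{q^2(1-q)\eta}{2b}+\frac{q^3\eta^2}6\Big).$$

*Proof.* Let $u=qV'$. Take $\psi=\exp(qV+\eta w_1+\eta^2w_2+(\eta/b)w_3)$, with smooth periodic $w_i$ to be chosen.

By Taylor's theorem, the left side equals
$$\sum_{j=1}^3\frac{\eta^j}{j!}\,\mathbb E(\partial^2-g\partial)^jH+O(\eta^4),$$
where $g=ZV'(x)$ is treated as a constant when differentiating. Note that $\operatorname{Var}Z=q(1-q)/b$ and $\mathbb EZ^3=q^3+O(1/b)$. After division by $\eta\psi$, the expression becomes
$$\begin{aligned}&\eta\Big(w_1'+\frac{u''+uu'}2\Big)+\frac\eta b\Big(w_3'+\frac{q^2(1-q)}2V'^3\Big)\\&+\eta^2\Big(w_2'+\frac{w_1'''+3u'w_1'+uw_1''}2+\frac{u''''+10u'u''+2uu'''+6uu'^2+u^2u''}6\Big)+O(\eta a).\end{aligned}$$
Choose $w_1=-u'/2-u^2/4$, which makes the first bracket vanish. Choose $w_2$ and $w_3$ so that the other two brackets equal their averages $\langle\cdot\rangle$ over a period.

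Integration by parts shows that the last bracket has average
$$\big(-\tfrac12+\tfrac23\big)\langle uu'^2\rangle=\tfrac{q^3}6\langle V'V''^2\rangle .$$
Finally, $\langle V'^3\rangle=\langle V'V''^2\rangle=\frac34\cdot100^{-3}$. ☐

Both constructions have two identical blocks of coordinates, and records of types $0,1,2$. Block $i$ evolves as a Markov chain whose law depends only on the fraction $q$ of records of type $i$. Let $Y_q$ be a fixed real function of such a block at time $\tau$. Below, $q$ ranges over $\{0,1/n,\dots,q_*\}$.

**Lemma 5.** *Suppose there are deterministic functions $m_q(j)$, a constant $C_1\ge1$, and a number $B>0$ with $B^2t\ge16C_1$, such that:*

*(i) $\mathbb E(Y_q-m_q(\tau))^2\le C_1t$ for all $q$;*

*(ii) $\mathbb E(m_q(\tau)-m_0(\tau))^2\le C_1B^2t^2$ for all $q$;*

*(iii) $|\mathbb E[m_q(\tau)-m_0(\tau)]|\ge Bt$ for some $q$.*

*If the algorithm is $(\epsilon,\delta)$-differentially private with $\epsilon\le1$ and $\delta\le c/n^2$, then $\epsilon\ge cB\sqrt t/n$. Here $c$ depends only on $C_1$.*

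*Proof.* By (i) and (iii), $|\mathbb EY_q-\mathbb EY_0|\ge Bt/2$ for some $q$. Hence $|\mathbb EY_{(i+1)/n}-\mathbb EY_{i/n}|\ge Bt/n$ for some $i<\lfloor n/2\rfloor$.

Take a data set with $i$ records of each of the types 1 and 2, and the rest of type 0. Form a neighbor by changing one record from type 0 to type 1. Let $P_0,P_1$ be the two output laws, and let $Y$ be the statistic of block 1 minus that of block 2. Then
$$\mathbb E_0Y=0,\qquad\mathbb E_0Y^2\le Ct,\qquad|\mathbb E_1Y|\ge Bt/n,\qquad\mathbb E_1Y^2\le CB^2t^2.$$
Privacy gives $|P_1-P_0|\le(e^\epsilon-1)P_0+\nu_0+\nu_1$, for measures $\nu_i\le P_i$ of mass at most $\delta$. By Cauchy–Schwarz,
$$Bt/n\le C\epsilon\sqrt t+C\sqrt\delta\,Bt .$$
The last term is at most $Bt/(2n)$, and the claim follows. ☐

### B.2. Proof for Weak Weight Decay (Theorem 2(a))

Take $\ell=\frac12+V/\beta$, which is admissible. Give the three types the features $0,e_1,e_2\in\mathbb R^2$. Each coordinate follows
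$$x_{j+1}=\rho x_j-\eta Z_jV'(x_j)+\sqrt{2\eta}\,\xi_j .$$
Let $Y_q=x_\tau$ and $m_q(j)=\mathbb Ex_j$. Note that $m_0=0$.

The update map is increasing, and it does not enlarge gaps that are multiples of $2\pi$. So two trajectories at distance $d$, driven by the same randomness, stay within $d+2\pi$ forever.

Group the steps into runs of length $\lceil1/\eta\rceil$. Resampling the randomness of one run changes its endpoint by $O(1)$ in $L^2$. The Efron–Stein inequality gives
$$\operatorname{Var}x_j\le C(1/\lambda+1+\eta j).\tag{8}$$
This proves (i), with a constant that depends on $c_0$.

The function $H$ of Lemma 4 is Lipschitz, and $H(x)=\langle\psi\rangle x+O(1)$ when $H(0)=0$. Since $\mathbb Ex_0=0$,
$$\langle\psi\rangle m_q(j)=\eta\sum_{i<j}\mathbb E\big[\psi(x_i)(a_q+O(\eta a))\big]+O\Big(1+\frac{c_0}T\sum_{i<j}\mathbb E|x_i|\Big).\tag{9}$$
By (8), $\mathbb E|x_i|\le|m_q(i)|+C\sqrt{t/c_0+\eta i}$. Also $1\le\sqrt t\le at$. For small $c_0$, Gronwall's inequality gives
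$$|m_q(j)|\le Cat\,(1+j/T)^2e^{Cc_0j/T}\le Cat\,e^{j/10T},$$
with $C$ independent of $c_0$. The last term of (9) is therefore $O(1+\sqrt{c_0}\,at\,e^{j/8T})$.

Now use $\mathbb Ee^{\tau/4T}\le2$ and $a_{q_*}\ge ca$. For small $c_0$ and $\eta$ and large $a^2t$, we obtain $\mathbb Em_{q_*}(\tau)\ge cat$ and $\mathbb Em_q(\tau)^2\le Ca^2t^2$. Lemma 5 applies with $B=ca$. ☐

### B.3. Proof for Unit Weight Decay (Theorem 2(b))

Constants may now depend on $\zeta$, and $T$ is large. Let $R_0=T^{\zeta/3}$. We will choose $R\in[R_0,2R_0]$, and we write $\kappa=1/R$.

**Winding the track.** Each block is $\mathbb C^d$, with polar coordinates
$$\theta_l=(R+\varrho_l)e^{\mathrm i\phi_l/R}-R,\qquad l=1,\dots,d .$$
For a unit vector $e\in\mathbb R^d$, let $x=\langle e,\phi\rangle$. Let $w\in\mathbb R^{2d-1}$ consist of $\varrho$ and the component of $\phi$ orthogonal to $e$.

Choose $e$ so that no nonzero $g\in\mathbb Z^d$ with $|g|\le T^3$ lies within $R_0^{-1/2}$ of the line $\mathbb Re$. A random $e$ fails with probability at most
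$$C\sum_{0<|g|\le T^3}(\sqrt{R_0}\,|g|)^{-(d-1)}\le CT^3R_0^{-(d-1)/2},$$
which is below 1 for a large constant $d$. For every $R\in[R_0,2R_0]$, the map $(x,w)\mapsto\theta$ is then injective on the tube $\{|x|\le2T^3,\ |w|\le3\sqrt R\}$. The origin has coordinates $(0,0)$.

**The loss.** Let $\chi$ be a smooth cutoff supported inside this tube, with bounded derivatives, that equals 1 on $\{|x|\le T^3,\ |w|\le2\sqrt R\}$. A record of type $i$ has feature matrix $I$ and loss
$$\frac12+\frac1\beta\sum_{l=1}^2\chi(\theta^{(l)})\Big(\tfrac12|w^{(l)}|^2+\mathbf 1\{i=l\}\,V(x^{(l)})-\tfrac12|\theta^{(l)}|^2\Big),$$
where superscripts denote blocks. The sum and its first seven derivatives are $O(R^2)$. Since $\beta\ge R_0^3$, the loss is admissible.

Where $\chi=1$, the last term cancels the weight decay. Each block then takes Euclidean noisy gradient steps on $W=ZV(x)+|w|^2/2$.

In the rotating frame, the radial and tangential increments are
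$$\alpha_l=-\eta\,\partial_{\varrho_l}W+\sqrt{2\eta}\,\xi_l,\qquad\alpha_l'=-\frac{\eta\,\partial_{\phi_l}W}{1+\kappa\varrho_l}+\sqrt{2\eta}\,\xi_{d+l}.$$
The new coordinates are determined by
$$(1+\kappa\varrho_l^+)\,e^{\mathrm i\kappa(\phi_l^+-\phi_l)}=1+\kappa(\varrho_l+\alpha_l+\mathrm i\alpha_l').\tag{10}$$

**Staying in the tube.** Define an auxiliary chain on $\mathbb R\times\{|w|\le\sqrt R\}$ by (10), with one change. If $|\xi|>R^{1/4}$, or if the step would give $|w^+|>\sqrt R$, the chain resets to $(x,0)$. It starts from the coordinates of $\theta_0$ if $|\theta_0|\le R^{1/4}$, and from $(0,0)$ otherwise.

For $|w|\le\sqrt R$, conditionally on $|\xi|\le R^{1/4}$, equation (10) gives
$$\mathbb E[w^+-w]=-\eta w+O(\eta\kappa(1+|w|)^2)=-\eta w+O(\eta).$$
The step has length at most $C(\eta(1+|w|)+\sqrt\eta\,|\xi|)$. So, for each fixed $l$, the function $L=(1+|w|^2)^l$ satisfies $\mathbb EL^+\le(1-\eta)L+C_l\eta$. Resets only reduce $L$.

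Thus every fixed moment of $w_j$ is bounded uniformly in $j$. By Markov's inequality, a given step resets with probability at most $T^{-30}$. In $T^2$ steps, $|x|$ cannot reach $T^3$. Also $\Pr(\tau>T^2)\le2e^{-T/4}$. Hence the true and auxiliary chains agree up to time $\tau$, except with probability $T^{-20}$.

**The speed along the track.** Let $\mathcal P$ be the space of polynomials in $w$ whose coefficients are smooth $2\pi$-periodic functions of $x$. Fix $M$ with $(R_0^{-1}+\eta)^M\le T^{-3}$. It can be chosen to depend only on $\zeta$.

For $G\in\mathcal P+\mathbb Rx$, expand $G(x^+,w^+)-G(x,w)$ in powers of $\kappa$ and $\sqrt\eta$. The right side of (10) stays within $1/2$ of 1, so all the Taylor remainders are bounded by polynomials in $|w|$ and $|\xi|$. Terms without $\sqrt\eta$ vanish. Terms of odd degree in $\sqrt\eta$ are odd in $\xi$ and have mean zero. The effect of resets is at most any fixed power of $1/R$ times a polynomial in $|w|$. Therefore
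$$\mathbb E\,G(x^+,w^+)-G(x,w)=\eta\sum_{i+j<M}\kappa^i\eta^j\mathcal L_{ij}G+O\big(T^{-3}(1+|w|)^C\big).$$
Here the $\mathcal L_{ij}$ are linear differential operators with values in $\mathcal P$. They do not depend on $\kappa$, their coefficients are bounded uniformly in $e,q,b$, and
$$\mathcal L_{00}=\partial_x^2-qV'\partial_x+\operatorname{tr}\nabla_w^2-\langle w,\nabla_w\rangle .$$

Every element of $\mathcal P$ is a constant plus an element of $\mathcal L_{00}\mathcal P$. To see this, expand in Hermite polynomials of $w$. In degree $l\ge1$, the operator $\partial_x^2-qV'\partial_x-l$ is invertible on smooth periodic functions. In degree zero, its range consists of the functions with mean zero under $e^{-qV}dx$. The bounds on these inverses are uniform in $q$.

We can therefore solve, in increasing order of $i+j$, for functions $G_{ij}\in\mathcal P$ and constants $v_{ij}$ with the following property. If
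$$G=x+\sum_{i+j<M}\kappa^i\eta^jG_{ij},\qquad v_q(\kappa)=\sum_{i+j<M}\kappa^i\eta^jv_{ij},$$
then $G$ has expected increment $\eta v_q(\kappa)+O(T^{-3}(1+|w|)^C)$.

The increments of $G$ have second moment $O(\eta)$, and $G-x$ has bounded moments. The martingale decomposition of $G$ gives
$$\mathbb E\big(x_j-\eta jv_q(\kappa)\big)^2\le C(1+\eta j+T^{-6}j^2)\qquad\text{for all }j.\tag{11}$$

**Choosing the radius.** The same argument proves (11) for $\kappa=0$ with no resets. In that case $x_j$ is exactly the chain of Lemma 4. Let $j\to\infty$, and use $\eta\ge1/T$ and $a\ge T^{-1/2}$. We obtain $v_{q_*}(0)-v_0(0)\ge ca$.

The function $v_{q_*}(\kappa)-v_0(\kappa)$ is a polynomial in $\kappa$ of degree below $M$. Lagrange interpolation at $M$ equally spaced points shows that its maximum modulus on $[1/(2R_0),1/R_0]$ is at least a constant times its modulus at zero. Fix $\kappa$ at a maximizer. Then
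$$B:=\max_q|v_q(\kappa)-v_0(\kappa)|\ge ca .$$

Let $Y_q$ be the coordinate $x$ of the true block at time $\tau$ if the block lies in the tube, and zero otherwise. Let $m_q(j)=\eta jv_q(\kappa)$. Condition (i) of Lemma 5 follows from (11), the coupling above, and $|Y_q|\le2T^3$. Conditions (ii) and (iii) follow from the definition of $B$, together with $\mathbb E\tau=T$ and $\mathbb E\tau^2\le CT^2$. Hence
$$\epsilon\ge ca\sqrt t/n=c\sqrt Ts_*/n .\qquad☐$$
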